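\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}

\title{\LARGE\bf When One Loop Is Not Enough: Age of Information and the LQR Cost of Long Platoons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Etcibasi, Koksal, and Ekici expressed the LQR cost of one networked car-following loop through the distribution of its Age of Information (AoI). This paper asks what the $n$th vehicle pays when that loop is repeated along a platoon. The vehicles are single integrators that use their symmetric LQR controller or its impulsive limit. The links have independent copies of a stationary schedule whose AoI has all moments, and the leader's speed has autocorrelation $\sigma^2e^{-\beta|k|}$. For schedulers whose AoI is nonconstant and decorrelates over time, we derive a closed-form scaling law for the cost as $n\to\infty$, with $\beta$ and the control penalty $r$ both $O(n^{-1/2})$. At $\beta=r=0$, the cost grows in proportion to $\sqrt n$ times the mean AoI times its standard deviation. For the same schedulers, at $\beta=0$ and fixed $r>0$, the limiting control cost contains a term that is proportional to the AoI variance and independent of $r$. At $r=0$ and fixed $\beta>0$, the limiting cost of an aperiodic scheduler depends on it only through its mean AoI. Finally, even the full AoI distribution does not determine the growth rate. At $\beta=r=0$, the cost is bounded exactly for periodic schedules, and an evenly spread schedule with a badly approximable rate gives growth of order $\sqrt{n/\log n}$.
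\end{abstract}

\section{Introduction}

Vehicle platoons are a standard application of control over wireless links. Each vehicle regulates its distance to a predecessor from intermittent updates, and its own motion is the disturbance that the next vehicle must reject. A design that works for one pair of vehicles may therefore deteriorate along the line. This is the problem of string stability~\cite{swaroop}.

Etcibasi, Koksal, and Ekici~\cite{source} recently determined how a state-independent scheduler affects one such pair. For their controllers, the LQR cost is a functional of the inter-scheduling interval distribution, and in the car-following model the as-periodic-as-possible distribution minimizes it. Their highway data have a very small decorrelation rate $\beta$, and their correlated analysis takes the control penalty $r$ to zero.

For platoons with random links, existing results address string stability of the expected trajectory~\cite{acciani}, mean-square stability in time~\cite{gordon}, and sufficient conditions for bounded expected gain~\cite{maass,aguilera}. The limiting error variance is known exactly for additive channel noise, where the platoon remains time invariant~\cite{vargas}. Power laws in the platoon length are known when every vehicle receives its own disturbance~\cite{bamieh,lin}. On the networking side, mean ages add along a line of memoryless preemptive relays~\cite{yates}, and throughput can decay as $n^{-1/2}$ along a line of finite buffers~\cite{momcilovic}. We know of no exact asymptotics for the cost of the $n$th vehicle when only the leader is disturbed and the links contribute only irregular timing.

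We obtain such asymptotics for the loop of~\cite{source}, repeated with independent stationary schedules. Let $\bar A$ and $\nu$ be the mean and variance of the AoI, $q$ the state weight, $b$ the input gain, and $\sigma^2$ the variance of the leader's speed. The first two contributions concern schedulers with $\nu>0$ whose AoI autocovariance tends to zero. First, we find the cost $J_n$ of vehicle $n$ to leading order throughout the regime $\beta,r=O(n^{-1/2})$. In particular,
\[
J_n\sim\frac{4}{\sqrt\pi}\,q\sigma^2\bar A\sqrt{\nu n}\qquad(\beta=r=0).
\]
Second, for $\beta=0$ and fixed $r>0$, we show that the control cost tends to $\sigma^2(r/b^2+q\nu)$, which does not vanish with $r$. Third, for $r=0$ and $\beta>0$, we show that $J_n\to q\sigma^2\bar A\coth(\beta/2)$ for every aperiodic scheduler. Mean AoI, which is insufficient for the first vehicle, is thus exact in this limit. Fourth, for $\beta=r=0$, we show that as-periodic-as-possible schedulers can have cost of order $1$, $\sqrt{n/\log n}$, or $\sqrt n$, depending on the rate and on the order of the intervals.

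The proofs follow two random walks backward through the platoon. This two-point method is familiar from the random average process~\cite{ferrari} and from coalescing and sticky flows~\cite{arratia,howitt}. A crossover between coalescence and averaging, analogous to our case $\beta=0$, was studied for granular media in~\cite{lewandowska}. The second contribution parallels the dissipative anomaly of turbulent transport~\cite{gawedzki}. We use no theorem from these works.

Section~\ref{sec:model} sets up the platoon and reduces its second moments to a Markov chain. Section~\ref{sec:jitter} proves the first two results and Section~\ref{sec:order} the last two. Section~\ref{sec:example} evaluates them on an example from~\cite{source}.

\section{System Model}\label{sec:model}

Let $S^n_k$ be the position of vehicle $n$ at time $k\in\Z$, measured from a nominal constant-speed formation. Its speed deviation is $V^n_k=S^n_{k+1}-S^n_k$. The leader has $S^0_0=0$ and zero-mean speed $V^0_k=W_k$, with
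\[
\E[W_iW_j]=\sigma^2e^{-\beta|i-j|},\qquad\beta\ge0.
\]
The case $\beta=0$ is a constant random speed offset. Follower $n\ge1$ sets $V^n_k=-bU^n_k$, where $b\ne0$. Its spacing error $X^n_k=S^{n-1}_k-S^n_k$ obeys
\[
X^n_{k+1}=X^n_k+bU^n_k+V^{n-1}_k,
\]
which is the car-following plant of~\cite{source}.

If $D^n_t=1$, follower $n$ receives $X^n_t$ at time $t+\tau$, where $\tau\ge1$. The schedules $D^1,D^2,\dots$ are independent copies of a stationary ergodic binary sequence $D$ of rate $p>0$, and they are independent of $W$. Dropping the link index, define
\[
T_k=\max\{t\le k-\tau-1:D_t=1\},\qquad A_k=k-T_k.
\]
Thus $A_k$ is the age of the newest sample that can affect the follower's position at time $k$. \emph{Throughout, we assume that all moments of $A_0$ are finite.} Write
\[
\bar A=\E[A_0],\qquad C(h)=\operatorname{Cov}(A_0,A_h),\qquad\nu=C(0),\qquad v(h)=\E[(A_h-A_0)^2]=2\nu-2C(h).
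\]
In terms of the inter-scheduling interval $\Delta$, we have $\bar A=\tau+\frac12+\E[\Delta^2]/(2\E[\Delta])$, the classical time-average AoI.

\begin{definition}
A scheduler is \emph{periodic} if, for some $m\ge1$, almost surely $D_{k+m}=D_k$ for all $k$. Otherwise it is \emph{aperiodic}. It is \emph{jittered} if $\nu>0$ and $C(h)\to0$ as $h\to\infty$.
\end{definition}

Nonconstant i.i.d.\ intervals whose support has greatest common divisor one give a jittered scheduler, because $A$ is then an irreducible aperiodic Markov chain. Bernoulli scheduling with $p<1$ is an example.

Every follower uses the symmetric controller $U_k=-L\hat X_k$ of~\cite{source}, which is optimal for i.i.d.\ disturbances. Here $L=bK/(r+b^2K)$, where $K>0$ solves $b^2K^2=q(r+b^2K)$, with $q>0$ and $r\ge0$. The estimate is the newest sample corrected for the follower's own motion, so $\hat X^n_k=S^{n-1}_{T_{k+1}}-S^n_k$. The choice $r=0$ gives the impulsive controller. With $\ell=bL\in(0,1]$, the steady-state motion is
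\begin{equation}\label{eq:motion}
S^n_k=\sum_{j\ge0}w_jH^n_{k-j},\qquad H^n_k=S^{n-1}_{T_k},\qquad w_j=\ell(1-\ell)^j.
\end{equation}
By the Riccati equation, the geometric distribution $w$ has variance
\[
\kappa\triangleq\frac{1-\ell}{\ell^2}=\frac{r}{qb^2},
\]
and its mean is $\ell\kappa\le\kappa$. The cost of vehicle $n$ is
\[
J_n=\E\big[q(X^n_k)^2+r(U^n_k)^2\big]=q\,\E\big[(X^n_k)^2+\kappa(V^n_k)^2\big],
\]
which does not depend on $k$. Since $J_n$ is proportional to $\sigma^2$, we take $\sigma=1$ in all lemmas and proofs.

We now describe how second moments pass from one vehicle to the next. Let
\[
\gamma_n(h)=\E[(S^n_{k+h}-S^n_k)^2],\qquad R_n(h)=\E[V^n_kV^n_{k+h}],\qquad u_n=R_n(0)=\gamma_n(1).
\]
With $\nabla^2f(h)=f(h+1)-2f(h)+f(h-1)$, we have $\nabla^2\gamma_n=2R_n$. A superscript on $\gamma_n$, $R_n$, or $u_n$ indicates the value of $\beta$. For the leader,
\begin{equation}\label{eq:leader}
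\gamma_0^0(h)=h^2,\qquad\gamma_0^\beta(h)=\frac{|h|\sinh\beta-1+e^{-\beta|h|}}{\cosh\beta-1}\quad(\beta>0).
\end{equation}

Define two Markov kernels on $\Z$ by
\[
Mf(h)=\E f(T_h-T_0)=\E f(h+A_0-A_h),\qquad Ff(h)=\E f(h+\xi),
\]
where $\xi$ is the difference of two independent variables with law $w$. Both kernels have mean-zero steps. Since $T$ is nondecreasing, an $M$-step never crosses zero and never leaves zero. Also,
\[
\Pb(\xi\ne0)\le\E|\xi|\le\E[\xi^2]=2\kappa.
\]
Start from $Y_0=Z_0=0$. Obtain $Z_n$ from $Y_{n-1}$ by an $F$-step, and $Y_n$ from $Z_n$ by an $M$-step.

\begin{lemma}\label{lem:chain}
Let $\cL=M-I+\kappa\nabla^2$. For every $n\ge1$ and every $f$ of polynomial growth,
\begin{equation}\label{eq:dynkin}
\E f(Y_n)-\E f(Y_{n-1})=\E[\cL f(Z_n)].
\end{equation}
For any wide-sense stationary leader speed independent of the schedules,
\begin{align}
\gamma_n(h)&=(FM)^n\gamma_0(h)-(FM)^n\gamma_0(0),\label{eq:gamma}\\
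2\kappa u_n&=\E[\cL\gamma_0(Z_n)].\label{eq:energy}
\end{align}
\end{lemma}

\begin{proof}
The characteristic function of $\xi$ is $1/(1+\kappa(2-2\cos\omega))$, so $F(I-\kappa\nabla^2)=I$. Hence $\E f(Y_{n-1})=\E[(f-\kappa\nabla^2f)(Z_n)]$. Subtracting this from $\E f(Y_n)=\E[Mf(Z_n)]$ gives \eqref{eq:dynkin}.

Since $D^n$ is independent of $S^{n-1}$, the mean-square increments of $H^n$ are $g=M\gamma_{n-1}$. Polarization gives
\[
\E[(H^n_{h-i}-H^n_{-i})(H^n_{h-j}-H^n_{-j})]=\tfrac12g(h+i-j)+\tfrac12g(h+j-i)-g(i-j).
\]
Summing against $w_iw_j$ yields $\gamma_n=Fg-Fg(0)$, and \eqref{eq:gamma} follows by induction. Finally, $g(0)=0$ and $\nabla^2$ commutes with $F$, so
\[
2\kappa u_n=\kappa\nabla^2Fg(0)=Fg(0)=\E\gamma_0(Y_n)-\E\gamma_0(Y_{n-1}).
\]
Now \eqref{eq:dynkin} gives \eqref{eq:energy}.
\end{proof}

We have $\cL|h|=2\kappa\mathbf 1\{h=0\}$ and $\cL h^2=2\kappa+v(h)$. With $\pi_n=\Pb(Z_n=0)$, the lemma therefore gives
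\begin{equation}\label{eq:two}
\E|Z_n|=\E|Y_n|=2\kappa\sum_{j=1}^n\pi_j,\qquad 2\kappa u^0_n=2\kappa+\E v(Z_n).
\end{equation}

\section{Platoon Cost under Jittered Scheduling}\label{sec:jitter}

In this section the scheduler is fixed and jittered. If $v(h)=0$ for some $h\ne0$, then $C(jh)=\nu$ for all $j$, which is excluded. Also $v(h)\to2\nu$. Using $(\E[\eta^2])^2\le\E|\eta|\,\E|\eta|^3$ for $\eta=A_h-A_0$, we conclude that
\begin{equation}\label{eq:nondeg}
\inf_{h\ne0}v(h)>0,\qquad\delta\triangleq\inf_{h\ne0}\E|A_h-A_0|>0.
\end{equation}
The letter $c$ denotes constants that depend only on the scheduler and $\tau$.

Before stating the scaling law, we show that speed covariances at nonzero lags stay bounded along the platoon. Any growth of the cost must then come from $u_n$.

\begin{lemma}\label{lem:white}
For all $n\ge1$, $\beta\ge0$, and $0\le\kappa\le1$, we have $u_n^\beta\le u_n^0$ and
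\[
0\le J_n-q\bar A\,u_{n-1}\le cq.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:motion}, the one-step increments of $H^n$ and $S^n$ are combinations of the $W_i$ with nonnegative coefficients that are independent of $W$. Their covariances are therefore nonnegative, and largest at $\beta=0$. In particular $0\le R_n^\beta\le R_n^0$, and both $\gamma_n$ and $M\gamma_n$ are convex. Since $v\le4\nu$, \eqref{eq:two} gives $\kappa u_n\le\kappa+2\nu$.

Take $\beta=0$. Convexity gives, for all integers $h$ and $z$,
\[
\gamma_n(z)\ge\gamma_n(h)+\tfrac12\big(\gamma_n(h+1)-\gamma_n(h-1)\big)(z-h)+R_n(h)|z-h|.
\]
Average this over an $M$-step from $h\ne0$, and then use Jensen's inequality and \eqref{eq:gamma}:
\[
\delta R_n(h)\le(M-I)\gamma_n(h)\le(FM-I)\gamma_n(h)=(FM)^n(2\kappa+Fv)(h)\le2\kappa+4\nu.
\]
Hence $0\le R_n^\beta(h)\le c$ for all $h\ne0$, $n\ge0$, and $\beta\ge0$.

Next write $X^n_0=\sum_{i\ge1}a_iV^{n-1}_{-i}$, where $a_i=\sum_jw_j\mathbf 1\{T_{-j}\le-i\}$. These coefficients are independent of $V^{n-1}$, lie in $[0,1]$, and equal one for $i\le A_0$. Their sum is $\sum_jw_j(j+A_{-j})$. Consequently,
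\[
\bar A\le\E\sum_ia_i^2\le\bar A+\kappa,\qquad\E\Big[\Big(\sum_ia_i\Big)^2\Big]\le c.
\]
Expanding the square gives $\bar Au_{n-1}\le\E[(X^n_0)^2]\le(\bar A+\kappa)u_{n-1}+c$. The terms $\kappa u_{n-1}$ and $\kappa u_n$ are bounded, so the lemma follows.
\end{proof}

Let $\mathsf E(x)=e^{x^2}\operatorname{erfc}(x)$. For $x,y\ge0$, define the positive function
\[
\Psi(x,y)=2\,\frac{\mathsf E(x)-\mathsf E(y)}{y-x}\quad(x\ne y),\qquad\Psi(x,x)=-2\mathsf E'(x).
\]

\begin{theorem}\label{thm:scaling}
Fix a jittered scheduler and $q,b,\sigma,\tau$. Let $\beta_N\ge0$ and $r_N\ge0$ satisfy
\[
\beta_N\sqrt{\nu N}\to x\in[0,\infty),\qquad\frac{2r_N}{qb^2\nu}\sqrt{\nu N}\to y\in[0,\infty).
\]
Then the cost of vehicle $N$, in the platoon with parameters $\beta_N$ and $r_N$, satisfies
\[
J_N\sim q\sigma^2\bar A\sqrt{\nu N}\;\Psi(x,y).
\]
In particular, $J_N\sim\frac4{\sqrt\pi}q\sigma^2\bar A\sqrt{\nu N}$ when $\beta=r=0$.
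\end{theorem}

\begin{proof}
By Lemma~\ref{lem:white} and a shift of the index, it suffices to prove that $u_N/\sqrt{\nu N}\to\Psi(x,y)$ for all such sequences. For fixed $N$, the right side of \eqref{eq:gamma} is continuous at $\kappa=0$. Indeed, all $N$ steps of type $F$ vanish with probability at least $1-2N\kappa$, and fourth moments stay bounded. We may therefore assume that $0<\kappa\le1/4$.

\emph{Step 1: $u_n^0$ is nondecreasing, and $u_n^0\le c\sqrt n$ for $n\ge1$.}
For $\beta=0$ we have $S^1_k=W_0(k-\ell\kappa-B_k)$, where $B_k=\sum_jw_jA_{k-j}$ is stationary. Thus $\gamma_1(h)-\gamma_0(h)=\E[(B_h-B_0)^2]$. By linearity of \eqref{eq:gamma}, $\gamma_{n+1}-\gamma_n$ is the mean-square increment function of follower $n$ when the leader's position is an independent copy of $B$. It is therefore nonnegative, which proves monotonicity.

Direct expansion gives $\cL|h|^3\le c|h|+2\kappa$. By \eqref{eq:two} and \eqref{eq:dynkin}, we obtain $\E|Y_n|\le2\kappa n$ and $\E|Y_n|^3\le c\kappa n^2$. Hence
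\[
2\kappa nu_n^0\le2\kappa\sum_{j=1}^{2n}u_j^0=\E[Y_{2n}^2]\le\big(\E|Y_{2n}|\,\E|Y_{2n}|^3\big)^{1/2}\le c\kappa n^{3/2}.
\]

\emph{Step 2: for each $h\ne0$, $\Pb(Z_n=h)/\kappa$ is bounded uniformly in $n$ and $\kappa$.}
An $M$-step from a nonzero state has mean zero, is nondegenerate, and does not cross zero. It therefore lowers the absolute value with positive probability. An $F$-step stays put with probability at least $1/2$. Thus, from $h$, the chain $Z$ reaches zero without returning to $h$ with probability at least some $\rho_h>0$ that does not depend on $\kappa$. An excursion from zero then visits $h$ at most $1/\rho_h$ times on average. The chain leaves zero with probability at most $2\kappa$ per step. Decomposing at the last visit to zero gives $\Pb(Z_n=h)\le2\kappa/\rho_h$.

\emph{Step 3: an approximate closed equation.}
Put $\varepsilon=(\nu N)^{-1/2}$, so that $2\kappa/(\nu\varepsilon)\to y$. Take any $\lambda=\lambda_N\ge0$ with $\lambda/\varepsilon\to z\in[0,\infty)$. The error terms below are uniform for $n\ge1$ with $n/N$ bounded.

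The function $\nabla^2\gamma_0^\lambda(h)=2e^{-\lambda|h|}$ is $2\lambda$-Lipschitz. Hence $\gamma_0^\lambda(h+j)$ differs by at most $\lambda|j|^3$ from the quadratic that interpolates $\gamma_0^\lambda$ at $h-1,h,h+1$. By \eqref{eq:nondeg}, $\E|A_h-A_0|^3\le cv(h)$. Therefore
\[
\cL\gamma_0^\lambda(h)=(2\kappa+v(h))e^{-\lambda|h|}+O(\lambda v(h)).
\]
Substitute this into \eqref{eq:energy}, and use \eqref{eq:two} together with $v(h)=2(\nu-C(h))\mathbf 1\{h\ne0\}$:
\[
u_n^\lambda=\frac\nu\kappa\big(\E e^{-\lambda|Z_n|}-\pi_n\big)+O\Big(1+\lambda u_n^0+\frac1\kappa\E\big[|C(Z_n)|\mathbf 1\{Z_n\ne0\}\big]\Big).
\]
For any $\eta>0$, we have $|C(h)|\le\eta v(h)$ outside a finite set. By Step 2 and \eqref{eq:two}, the last error term is at most $2\eta u_n^0$ plus a constant depending on $\eta$. Step 1 now gives
\begin{equation}\label{eq:approx}
u_n^\lambda=\frac\nu\kappa\big(\E e^{-\lambda|Z_n|}-\pi_n\big)+o(\sqrt N).
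\end{equation}
Since $\kappa=O(N^{-1/2})$, the case $\lambda=0$ implies
\begin{equation}\label{eq:pi}
\pi_n=1-\frac\kappa\nu u_n^0+o(1).
\end{equation}

By \eqref{eq:leader}, $e^{-\lambda|h|}=1-|h|\sinh\lambda+(\cosh\lambda-1)\gamma_0^\lambda(h)$. Moreover, $\E e^{-\lambda|Z_n|}=\E e^{-\lambda|Y_{n-1}|}+O(\lambda\kappa)$. Subtract the case $\lambda=0$ from \eqref{eq:approx}, and apply Lemma~\ref{lem:chain} and \eqref{eq:two}. This yields
\[
u_n^\lambda=u_n^0-2\nu\sinh\lambda\sum_{j=1}^{n-1}\pi_j+2\nu(\cosh\lambda-1)\sum_{j=1}^{n-1}u_j^\lambda+o(\sqrt N).
\]
Define $f_N(t)=\varepsilon u^0_{\lceil Nt\rceil}$ and $g_N(t)=\varepsilon u^\lambda_{\lceil Nt\rceil}$ for $t>0$. Using \eqref{eq:pi}, we obtain, uniformly for bounded $t$,
\begin{equation}\label{eq:volterra}
g_N(t)=f_N(t)-2zt+zy\int_0^tf_N+z^2\int_0^tg_N+o(1).
\end{equation}

\emph{Step 4: identification of the limit.}
By Step 1 and Helly's theorem, every subsequence has a further subsequence along which $f_N$ converges pointwise to a nondecreasing function $f$ with $f(t)\le c\sqrt t$. The equation $g=G+z^2\int_0^tg$ has the unique solution $g(t)=G(t)+z^2\int_0^te^{z^2(t-t')}G(t')\,dt'$. Hence, for every $z$ and along the same subsequence, $g_N$ converges pointwise to a function $g_z$ that solves the limit of \eqref{eq:volterra}.

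Lemma~\ref{lem:white} gives $0\le g_z\le f$. The Laplace transforms therefore exist for every $s>0$, and they satisfy
\[
\Big(1-\frac{z^2}s\Big)\hat g_z(s)=\Big(1+\frac{zy}s\Big)\hat f(s)-\frac{2z}{s^2}.
\]
Choosing $z=\sqrt s$ determines $\hat f$, and substitution then determines $\hat g_z$:
\[
\hat f(s)=\frac2{s(\sqrt s+y)},\qquad\hat g_z(s)=\frac2{\sqrt s\,(\sqrt s+z)(\sqrt s+y)}.
\]
The transform of $\mathsf E(z\sqrt t)$ is $1/(\sqrt s(\sqrt s+z))$. Partial fractions give $g_z(t)=\sqrt t\,\Psi(z\sqrt t,y\sqrt t)$ almost everywhere, and the same formula with $z=0$ for $f$. Since $f$ is monotone, it equals this continuous function at every $t>0$. The limiting equation then makes $g_z$ continuous as well.

The limit does not depend on the subsequence. Taking $\lambda=\beta_N$, $z=x$, and $t=1$ completes the proof.
\end{proof}

The expected response of each follower is a weighted average of delayed copies of its input. The mean dynamics therefore amplify nothing, and the growth in Theorem~\ref{thm:scaling} is invisible to them. Note also that $\Psi$ is symmetric. In this regime, the normalized control penalty $2r/(qb^2\nu)$ and the decorrelation rate $\beta$ of the leader are interchangeable.

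We next hold the control penalty fixed.

\begin{theorem}\label{thm:anomaly}
For a jittered scheduler, $\beta=0$, and any fixed $r>0$,
\[
\lim_{n\to\infty}r\,\E[(U^n_k)^2]=\sigma^2\Big(\frac r{b^2}+q\nu\Big).
\]
Moreover, as $r\downarrow0$, both $\liminf_nJ_n$ and $\limsup_nJ_n$ equal $\sigma^2q^2b^2\bar A\nu/r+O(1)$.
\end{theorem}

\begin{proof}
Since $\kappa>0$, the variable $\xi$ has full support, so $Z$ is irreducible. It is also a martingale whose steps have bounded conditional variance. If it were positive recurrent, the hitting time of $0$ from $1$ would have finite mean, and optional stopping would give $1=0$. Hence $\Pb(Z_n=h)\to0$ for each $h$, and so $\E v(Z_n)\to2\nu$. By \eqref{eq:two}, $\kappa u_n\to\kappa+\nu$. The control cost is $q\kappa u_n$, which proves the first claim. Lemma~\ref{lem:white} gives the second.
\end{proof}

For each fixed vehicle, the control cost tends to zero with $r$. If $n\to\infty$ first, it tends to $q\sigma^2\nu$ instead, and the tracking cost diverges as $1/r$.

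\section{Platoon Cost and the Order of the Intervals}\label{sec:order}

We now allow schedulers that are not jittered, and we use the impulsive controller. Then $F=I$ and $X^n_0=S^{n-1}_0-S^{n-1}_{-A_0}$. Let $Q_n$ be the Markov chain with kernel $M$ whose initial state $Q_0$ is distributed as $A_0$. By \eqref{eq:gamma}, with $\sigma=1$,
\begin{equation}\label{eq:imp}
J_{n+1}=q\,\E\gamma_0^\beta(Q_n).
\end{equation}
The chain $Q$ is a nonnegative martingale with mean $\bar A$. For $n=0$ and $\beta=0$, \eqref{eq:imp} is the objective of problem $P_8$ in~\cite{source}.

\begin{theorem}\label{thm:dichotomy}
Let $r=0$. If the scheduler is periodic with period $m$, then for all $n\ge1$ and $\beta\ge0$,
\[
J_n\le q\sigma^2\big(\bar A^2+\nu+m^2/4\big).
\]
If it is aperiodic, then $J_n\to\infty$ for $\beta=0$, while for $\beta>0$,
\[
\lim_{n\to\infty}J_n=q\sigma^2\bar A\coth(\beta/2).
\]
\end{theorem}

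\begin{proof}
In the periodic case, $T_{h+m}=T_h+m$. Since $T$ is nondecreasing, $Q$ never leaves an interval $[jm,(j+1)m]$ that contains $Q_0$. Its conditional variance given $Q_0$ is thus at most $m^2/4$. The bound follows from $\gamma_0^\beta(h)\le h^2$.

The age process determines the schedule, so in the aperiodic case $v(h)>0$ for all $h\ge1$. Zero is then the only absorbing state. A nonnegative integer-valued martingale is eventually constant, and hence $\Pb(Q_n>0)\to0$. For $\beta=0$, we get $\E[Q_n^2]\ge\bar A^2/\Pb(Q_n>0)\to\infty$. For $\beta>0$, substitute $\E[Q_n]=\bar A$ and $\E e^{-\beta Q_n}\to1$ into \eqref{eq:leader} and \eqref{eq:imp}.
\end{proof}

Let $\alpha=1/p$ be noninteger and let $d=\lfloor\alpha\rfloor$. The as-periodic-as-possible scheduler of~\cite{source} uses the intervals $d$ and $d+1$, with mean $\alpha$. Their order does not affect $J_1$. If they are drawn independently, the scheduler is jittered and Theorem~\ref{thm:scaling} applies. The following scheduler spreads them evenly instead.

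\begin{definition}[Mechanical scheduler]
Let $\zeta_0$ be uniform on $[0,\alpha)$ and let $\zeta_k=(\zeta_0+k)\bmod\alpha$. The mechanical scheduler of rate $p$ is $D_k=\mathbf 1\{\zeta_k<1\}$.
\end{definition}

For rational $p$ this scheduler is periodic, so its cost is bounded. Write $\|\cdot\|$ for the distance to the nearest integer. The number $\alpha$ is \emph{badly approximable} if $\inf_{m\ge1}m\|m\alpha\|>0$, as holds for every quadratic irrational.

\begin{theorem}\label{thm:mech}
Let $\beta=r=0$, and let $1/p$ be badly approximable. Under the mechanical scheduler of rate $p$,
\[
J_n\sim\frac4{\sqrt\pi}\,q\sigma^2\bar A\,\sqrt{\frac{\lfloor1/p\rfloor\,n}{\log n}}.
\]
\end{theorem}

\begin{proof}
The chain $Q$ is slow at lags that are almost periods of the schedule. We count these lags and then use the method of moments, in the manner of Lamperti~\cite{lamperti}.

\emph{Step 1: slow states.}
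For integers $h\ge0$ and $z\ge1$, define
\[
\Gamma(h,z)=\E(T_h-T_0-z)_+-(h-z)_+.
\]
This equals $\E(T_h-T_0-z)_+$ for $h\le z$, and $\E(z-T_h+T_0)_+$ for $h\ge z$. Monotonicity of $T$ gives
\begin{equation}\label{eq:Gamma}
0\le\Gamma(h,z)\le\Gamma(z,z)=\tfrac12\E|A_z-A_0|.
\end{equation}
Here $A_k=\tau+1+\lfloor\zeta_{k-\tau-1}\rfloor$. The steps of $Q$ thus have size at most $d$, and $\Gamma(h,z)=0$ for $|h-z|>d$.

Let $e(z)$ be the distance from $z$ to $\alpha\Z$. Call $z\ge1$ a \emph{trap} if $e(z)<(\alpha-d)/2$. Since $e(j)\ge\alpha-d$ for $1\le j\le d$, distinct traps are more than $d$ apart.

A time shift by $z$ rotates $\zeta$ by $\pm e(z)$, and both signs give the same value of $\Gamma(z,z)$. At a trap, the positive rotation raises $\lfloor\zeta\rfloor$ by one with probability $pd\,e(z)$, lowers it by $d$ with probability $p\,e(z)$, and otherwise leaves it unchanged. Hence
\[
\Gamma(z,z)=pd\,e(z)\qquad\text{at every trap.}
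\]
Off the traps, $\Gamma(z,z)$ is bounded away from zero, because it is a continuous function of the rotation angle that vanishes only at the trivial rotation.

\emph{Step 2: counting traps.}
For badly approximable $\alpha$, the discrepancy bound in~\cite[Ch.~2, Thm.~3.4]{kuipers} gives
\[
\#\{1\le m\le H:\|m\alpha\|\le t\}=2tH+O(\log H),\qquad\text{uniformly for }0\le t\le\tfrac12.
\]
By partial summation, the terms of $\sum_{m\le H}1/\|m\alpha\|$ with $\|m\alpha\|>(\log H)/H$ add up to $2H\log H+O(H\log\log H)$. The points $m\alpha\bmod1$, $0\le m\le H$, are separated by at least a constant times $1/H$, so the other terms contribute $O(H\log\log H)$.

The traps are the nearest integers to those $m\alpha$, $m\ge1$, for which $\|m\alpha\|<(\alpha-d)/2$. The remaining $m\le H$ contribute only $O(H)$ to the sum. Taking $H=ph+O(1)$, we obtain
\begin{equation}\label{eq:traps}
\sum_{\text{traps }z\le h}\frac1{\Gamma(z,z)}\sim\frac2d\,h\log h.
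\end{equation}

\emph{Step 3: moments.}
Let $g_k(h)=h^{2k+1}\log^k(2+h)$. For $k\ge1$, define
\[
\psi_k(h)=\sum_{\text{traps }z}(h-z)_+\frac{g_{k-1}(z)}{\Gamma(z,z)},\qquad\phi_k(h)=\sum_{z\ge1}(h-z)_+\,g_{k-1}(z).
\]
Partial summation in \eqref{eq:traps}, and the bound $\phi_k(h)\le h^2g_{k-1}(h)$, give
\begin{equation}\label{eq:test}
\psi_k(h)\sim\frac{g_k(h)}{dk(2k+1)},\qquad\phi_k(h)=o(g_k(h))\qquad(h\to\infty).
\end{equation}
By Step 1, $(M-I)\psi_k(h)=g_{k-1}(h)$ if $h$ is zero or a trap. At every other $h\ge1$, \eqref{eq:Gamma} shows that $(M-I)\psi_k(h)=O(g_{k-1}(h))$, while $(M-I)\phi_k(h)\ge\Gamma(h,h)g_{k-1}(h)$. Thus, for some constant $c_k$,
\[
|(M-I)\psi_k-g_{k-1}|\le c_k(M-I)\phi_k\qquad\text{on }\{0,1,2,\dots\}.
\]
Summing along the chain yields
\[
\Big|\E\psi_k(Q_n)-\E\psi_k(Q_0)-\sum_{j=0}^{n-1}\E g_{k-1}(Q_j)\Big|\le c_k\,\E\phi_k(Q_n).
\]
By \eqref{eq:test}, for each $\eta>0$, both $\phi_k$ and $|\psi_k-g_k/(dk(2k+1))|$ are at most $\eta g_k$ plus a constant. Hence $\E g_k(Q_n)\sim dk(2k+1)\sum_{j<n}\E g_{k-1}(Q_j)$ whenever this sum diverges. Starting from $\E g_0(Q_n)=\bar A$, induction gives
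\[
\E g_k(Q_n)\sim\bar A\,(2k+1)!!\,(dn)^k.
\]

\emph{Step 4: the second moment.}
Let $\tilde Q_n$ have the size-biased law $\Pb(\tilde Q_n=h)=h\Pb(Q_n=h)/\bar A$. By Step 3, the moments of $\tilde Q_n^2\log(2+\tilde Q_n)/(dn)$ tend to $(2k+1)!!$. These moments determine the law $\chi_3^2$, so the variables converge to it in distribution. It follows that $\log(2+\tilde Q_n)/\log n\to1/2$ in probability, and therefore
\[
\tilde Q_n\sqrt{\frac{\log n}{2dn}}\ \Longrightarrow\ \chi_3.
\]
The left side is bounded in $L^2$, as one sees by splitting at $\tilde Q_n=n^{1/4}$ and using the case $k=1$. Its mean therefore tends to $\E\chi_3=2\sqrt{2/\pi}$. Since $\E[Q_n^2]=\bar A\,\E[\tilde Q_n]$, the theorem follows from \eqref{eq:imp}.
\end{proof}

At such a rate, the mechanical and the independent orderings have the same AoI distribution and the same cost $J_1$. The ratio of their costs at vehicle $n$ nevertheless tends to zero. By Theorem~\ref{thm:dichotomy}, both are eventually outperformed by any periodic schedule, however low its rate.

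\section{The Two-Point Example Revisited}\label{sec:example}

We evaluate the formulas for the two schedulers compared in the correlated example of~\cite{source}, with $\tau=1$ and i.i.d.\ intervals. The original scheduler has $\Delta=1$ with probability $0.98$ and $\Delta=12$ otherwise. The shifted scheduler lengthens every interval by one slot. Both are jittered. The table lists their costs under the impulsive controller, in units of $q\sigma^2$. The last column uses the value of $\beta$ that~\cite{source} fitted to the US-101 data.

\begin{center}
\begin{tabular}{lccccc}
\hline
 & $\bar A$ & $\nu$ & $J_1$ & $\lim J_n/\sqrt n$ & $\lim J_n$\\
 & & & $(\beta=0)$ & $(\beta=0)$ & $(\beta=0.007558)$\\
\hline
Original & 3.082 & 7.12 & 16.62 & 18.6 & 816\\
Shifted & 3.144 & 4.99 & 14.87 & 15.8 & 832\\
Periodic, $\Delta=13$ & 8 & 14 & 78 & 0 & $\le120.25$\\
\hline
\end{tabular}
\end{center}

The shifted scheduler is better for the first vehicle, as found in~\cite{source}, and it remains better in the square-root regime. In the last column the ranking reverses, because only the mean AoI matters there. The periodic scheduler sends fewer than a tenth as many updates as the original one, yet its limiting cost is smaller by a factor of more than six. These limits describe very long lines: for the original scheduler, the parameter $x$ of Theorem~\ref{thm:scaling} reaches one only at about $2500$ vehicles.

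\section{Conclusion}

For the symmetric and impulsive controllers, the AoI statistic that governs the cost depends on the position in the platoon. With a jittered scheduler and $\beta=r=0$, it is $\bar A^2+\nu$ for the first vehicle and $\bar A\sqrt\nu$ for distant ones. Far down the line, it is $\bar A\nu$ when $\beta=0$ and $r$ is small and positive, and it is $\bar A$ alone when $r=0$ and $\beta>0$. Theorem~\ref{thm:scaling} describes the transition among the last three regimes. Outside the jittered class, the order of the intervals can change the growth rate itself.

These results concern fixed controllers, single-integrator vehicles, and independent links. They are not lower bounds for controllers that estimate the predecessor's speed, and they do not cover the zero-order-hold controller or schedules coordinated across links.

\end{document}
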